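\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Elementary proofs of two fluctuation bounds for Green functions in a bounded, uniformly positive random potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of Sodin's tail bound and sublinear variance bound (the latter for $d\ge2$) for the Green function metric of a Schr\"odinger operator on $\Z^d$, with an i.i.d.\ potential bounded away from zero and infinity. The variance bound, originally proved for symmetric two-point distributions, is obtained for every such potential.
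\end{abstract}

\section{Introduction}

Fix $0<\epsilon\le M<\infty$, and let $V(y)$, $y\in\Z^d$, be independent, identically distributed random variables with values in $[\epsilon,M]$. The operator
\[ (H\psi)(u)=(1+V(u))\psi(u)-\frac1{2d}\sum_{v\sim u}\psi(v) \]
on $\ell^2(\Z^d)$ has a positive definite inverse $G$ with positive entries. Hence
\[ \rho(u,v)=\log\frac{\sqrt{G(u,u)G(v,v)}}{G(u,v)} \]
is non-negative, and it vanishes for $u=v$. This quantity plays the part of the first-passage time at positive temperature. We write $\rho(x)=\rho(0,x)$ and $\mu(x)=\E\rho(x)$, and denote the $\ell_1$ norm by $\|\cdot\|$.

In first-passage percolation, Kesten \cite{K} bounded the variance of the passage time by $C\|x\|$. Talagrand \cite{T} obtained Gaussian tails on the scale $\|x\|^{1/2}$, and Benjamini, Kalai, and Schramm \cite{BKS} gained a factor $\log\|x\|$ in the variance, for two-valued weights and $d\ge2$. The latter bound was extended to other weights by Bena\"im and Rossignol \cite{BR} and by Damron, Hanson, and Sosoe \cite{DHS}, and to directed polymers by Alexander and Zygouras \cite{AZ}. The survey \cite{ADH} describes these developments, including a proof of Talagrand's bound by the entropy method.

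For $\rho$, the linear variance bound is due to Zerner \cite{Z}, and the counterparts of the theorems of Talagrand and of Benjamini--Kalai--Schramm are due to Sodin \cite{S}. Gaussian concentration in this setting was also obtained by Ioffe and Velenik \cite{IV}. Both proofs of the tail bound rest on Talagrand's concentration inequality for product measures. Kubota \cite{Ku} later treated unbounded potentials, proving an exponential upper tail by Kesten's method and a Gaussian lower tail by the entropy method.

The purpose of this note is to prove the two theorems of \cite{S} from first principles, in the following form.

\begin{thm}\label{thm:tail}
Let the potential be i.i.d.\ with values in $[\epsilon,M]$. There is a constant $C$, depending only on $\epsilon$ and $M$, such that for all $d\ge1$, $x\in\Z^d$, and $t\ge0$,
\begin{align}
\PP\{\rho(x)\le\mu(x)-t\}&\le\exp\left\{-\frac{t^2}{C(\mu(x)+1)}\right\},\label{eq:lower}\\
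\PP\{\rho(x)\ge\mu(x)+t\}&\le\exp\left\{-\frac{t^2}{C(\mu(x)+t+1)}\right\}.\label{eq:upper}
\end{align}
\end{thm}

\begin{thm}\label{thm:var}
Let the potential be i.i.d.\ with values in $[\epsilon,M]$, and let $d\ge2$. There is a constant $C$, depending only on $\epsilon$, $M$, and $d$, such that
\[ \Var\rho(x)\le C\,\frac{\|x\|}{\log(\|x\|+2)},\qquad x\in\Z^d. \]
\end{thm}

In \cite{S}, Theorem~\ref{thm:var} is proved when $V(y)$ takes two values with equal probabilities, and an extension to the distributions of \cite{BR} is indicated. The dependence of its constant on $d$ is unavoidable (Section~\ref{s:rem}).

The main simplification in Theorem~\ref{thm:tail} comes from measuring the discrete gradient of $\rho(x)$ in $\ell_\infty$ and $\ell_1$ instead of $\ell_2$. The covariance of $\rho(x)$ and $e^{\lambda\rho(x)}$ is a sum over sites of products of two factors. We bound the first factor in $\ell_\infty$ and the second in $\ell_1$, and this already controls the Laplace transform for both signs of $\lambda$. Neither Talagrand's inequality nor entropy is needed, and the concavity and truncation steps of \cite{S} disappear.

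For Theorem~\ref{thm:var} we keep the outline of \cite{BKS}: averaging over translations, followed by a hypercontractive estimate. At positive temperature, this estimate is only needed for functions that change by a bounded factor when one variable is changed. For these it follows from Taylor's formula, whatever the distribution of the potential. Thus we use neither Talagrand's variance inequality \cite{T1}, on which \cite{S} relies, nor the encoding by Bernoulli variables of \cite{DHS}.

The deterministic input to both proofs is read off the random walk expansion of $G$. This replaces the two maximum principle arguments of \cite{S}, where the expansion was deliberately used as little as possible.

\section{Proof of Theorem~\ref{thm:tail}}

We regard random variables as measurable functions on $[\epsilon,M]^{\Z^d}$. Let $\E_y$ denote integration over the single variable $V(y)$, and set
\[ D_yf=f-\E_yf. \]
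In this section $C$ denotes constants that depend only on $\epsilon$ and $M$ and may change from line to line.

The first lemma is a variant of the known inequalities for self-bounding functions; see Boucheron, Lugosi, and Massart \cite{BLM} and Paulin \cite{P}. The idea of deriving concentration from a bound on $\Cov(f,e^{\lambda f})$ is taken from Bobkov, G\"otze, and Houdr\'e \cite{BGH}, Houdr\'e and Privault \cite{HP}, and Chatterjee \cite{Ch}.

\begin{lemma}\label{l:conc}
Let $f$ be a bounded positive function with mean $\nu$, and let $K\ge1$. If $\sup_y|D_yf|\le K$ and $\sum_y|D_yf|\le Kf$ everywhere, then, for either sign,
\[ \PP\{\pm(f-\nu)\ge t\}\le\exp\left\{-\frac{t^2}{8K^2(\nu+t)}\right\},\qquad t\ge0. \]
\end{lemma}

\begin{proof}
Enumerate the sites, and let $\xi_y$ be the conditional expectation of $D_yf$ given the potential at $y$ and at the sites preceding $y$. By independence, these are the increments of the Doob martingale of $f$. Thus $f-\nu=\sum_y\xi_y$ in $L^2$, with $|\xi_y|\le K$ and $\E_y\xi_y=0$. The function $e^{\lambda(f-D_yf)}$ does not depend on $V(y)$, so it is orthogonal to $\xi_y$. Therefore
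\[ \E\big[(f-\nu)e^{\lambda f}\big]=\sum_y\E\big[\xi_y\,(1-e^{-\lambda D_yf})\,e^{\lambda f}\big]. \]
Let $|\lambda|\le1/(4K^2)$. Since $|1-e^{-s}|\le2|s|$ for $|s|\le1$, the right-hand side is at most $2K^2|\lambda|\,\E[fe^{\lambda f}]$ in absolute value. In terms of $\phi(\lambda)=\log\E e^{\lambda f}$, this says that
\[ |\phi'(\lambda)-\nu|\le2K^2|\lambda|\,\phi'(\lambda). \]
As $2K^2|\lambda|\le1/2$, we get $\phi'(\lambda)\le2\nu$, and then $|\phi'(\lambda)-\nu|\le4K^2\nu|\lambda|$. Integration gives $\phi(\lambda)-\lambda\nu\le2K^2\nu\lambda^2$. Now apply Markov's inequality to $e^{\lambda(f-\nu)}$ with $\lambda=\pm t/(4K^2(\nu+t))$.
\end{proof}

We turn to the deterministic estimates. For a nearest-neighbour path $\gamma=(\gamma_0,\dots,\gamma_\ell)$, $\ell\ge0$, set
\[ |\gamma|=\ell+1,\qquad w(\gamma)=(2d)^{-\ell}\prod_{i=0}^{\ell}\frac1{1+V(\gamma_i)}. \]
The Neumann series for $H^{-1}$ reads $G(u,v)=\sum_{\gamma:u\to v}w(\gamma)$. There are $(2d)^\ell$ paths with $\ell$ steps starting at $u$, so
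\begin{equation}\label{eq:long}
\sum_{\gamma:u\to v,\ |\gamma|>j}w(\gamma)\le\sum_{k>j}(1+\epsilon)^{-k}=\frac{(1+\epsilon)^{-j}}{\epsilon},\qquad j=0,1,\dots
\end{equation}
Taking $j=0$, and using the one-point path for the lower bound, we find that $(1+M)^{-1}\le G(u,u)\le\epsilon^{-1}$. Hence
\begin{equation}\label{eq:diag}
|\rho(u,v)+\log G(u,v)|\le C.
\end{equation}

For a fixed potential, let $P_{u,v}(\gamma)=w(\gamma)/G(u,v)$, a probability measure on the paths from $u$ to $v$. Let $N_y(\gamma)$ be the number of visits of $\gamma$ to $y$, and let $q_y(u,v)$ be its mean under $P_{u,v}$. Cutting a path at a visit to $y$ shows that
\begin{equation}\label{eq:q}
q_y(u,v)=(1+V(y))\,\frac{G(u,y)G(y,v)}{G(u,v)}.
\end{equation}

The bounds in the next lemma appear in \cite{S} with different proofs. The argument for the second one is the positive temperature form of the fact, used in \cite{BKS}, that a segment of a geodesic is a geodesic.

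\begin{lemma}\label{l:visits}
For all $u,v\in\Z^d$ and every finite non-empty $Q\subset\Z^d$,
\begin{align}
\sum_{y\in\Z^d}q_y(u,v)&\le C(\rho(u,v)+1),\label{eq:global}\\
\sum_{y\in Q}q_y(u,v)&\le C(\diam_\rho Q+1),\label{eq:local}
\end{align}
where $\diam_\rho Q=\max_{u',v'\in Q}\rho(u',v')$. In particular, $q_y(u,v)\le C$ for all $y$.
\end{lemma}

\begin{proof}
The sum in (\ref{eq:global}) is the mean of $|\gamma|$. By (\ref{eq:long}) and (\ref{eq:diag}), it equals
\[ \sum_{j\ge0}P_{u,v}\{|\gamma|>j\}\le\sum_{j\ge0}\min\big(1,\,Ce^{\rho(u,v)}(1+\epsilon)^{-j}\big)\le C(\rho(u,v)+1). \]

Only paths that meet $Q$ contribute to (\ref{eq:local}). Condition on the part of such a path up to its first visit to $Q$, at $u'$ say, and on the part from its last visit, at $v'$, onwards. The middle part $\beta$ is an arbitrary path from $u'$ to $v'$, and the weight of the whole path is proportional to $w(\beta)$. So $\beta$ has conditional law $P_{u',v'}$. The number of visits to $Q$ is at most $|\beta|$, whose conditional mean is at most $C(\rho(u',v')+1)$ by (\ref{eq:global}). This proves (\ref{eq:local}); the last assertion is the case $Q=\{y\}$.
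\end{proof}

Next we change the potential at one site (compare \cite[Lemma~12]{Z}).

\begin{lemma}\label{l:one}
For all $u,v,y\in\Z^d$, changing the potential at any one site changes $q_y(u,v)$ by at most a factor $C$. Moreover,
\begin{equation}\label{eq:grad}
|D_y\log G(u,v)|\le Cq_y(u,v).
\end{equation}
\end{lemma}

\begin{proof}
Let $V,V'\in[\epsilon,M]^{\Z^d}$ differ only at $z$, and mark the quantities associated with $V'$ by a prime. By Jensen's inequality,
\[ \frac{G'(u,v)}{G(u,v)}=\sum_\gamma P_{u,v}(\gamma)\left(\frac{1+V(z)}{1+V'(z)}\right)^{N_z(\gamma)}\ge(1+M)^{-q_z(u,v)}. \]
The same holds with $V$ and $V'$ interchanged, so
\begin{equation}\label{eq:change}
|\log G'(u,v)-\log G(u,v)|\le C\max\big(q_z(u,v),q_z'(u,v)\big).
\end{equation}
The right-hand side is bounded, by Lemma~\ref{l:visits}. Thus every entry of $G$ changes by a bounded factor, and the first claim follows from (\ref{eq:q}). In particular, the right-hand side of (\ref{eq:change}) is at most $Cq_z(u,v)$. Taking $z=y$ and averaging over $V'(y)$ gives (\ref{eq:grad}).
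\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $f=\rho(x)+1$. This is a bounded function of $V$, since $G(0,x)$ is at least the weight of one fixed path. By (\ref{eq:grad}),
\[ |D_yf|\le C\big(q_y(0,x)+q_y(0,0)+q_y(x,x)\big). \]
Lemma~\ref{l:visits} then gives $|D_yf|\le C$ and $\sum_y|D_yf|\le Cf$, so Lemma~\ref{l:conc} applies with $\nu=\mu(x)+1$. This proves (\ref{eq:upper}), and also (\ref{eq:lower}) for $t\le\mu(x)$. For $t>\mu(x)$ the event in (\ref{eq:lower}) is empty.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}}

From now on, $C$ may also depend on $d$. Adding a step at either end of a path divides its weight by at most $2d(1+M)$. Hence $\log G(u,v)$ is $C$-Lipschitz in each of $u$ and $v$, and
\begin{equation}\label{eq:lip}
0\le\rho(u,v)\le C\|u-v\|.
\end{equation}
We may therefore assume that $n=\|x\|$ is larger than any given constant. Following \cite{BKS}, in the form used in \cite{AZ,S}, we average over translations:
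\[ F=-\frac1{m^d}\sum_{z\in B}\log G(z,x+z),\qquad B=\{1,\dots,m\}^d,\quad m=\lceil n^{1/4}\rceil. \]
The Lipschitz property and (\ref{eq:diag}) give $|\rho(x)-F|\le Cm$, whence
\begin{equation}\label{eq:avg}
\Var\rho(x)\le2\Var F+C\sqrt n.
\end{equation}

For $K\ge1$, call a bounded positive function $g$ \emph{$K$-regular} if $g(V')\le Kg(V)$ whenever $V$ and $V'$ differ at one site. Positive linear combinations of $K$-regular functions are $K$-regular. The following statement takes the place of Talagrand's inequality \cite{T1}.

\begin{prop}\label{p:var}
Let $f$ be bounded. Suppose that for every $y$ there is a $K$-regular function $g_y$ with $|D_yf|\le g_y\le K$ and $\E g_y\le\delta$, where $0<\delta<1$. Then
\[ \Var f\le\frac{C_K}{\log(1/\delta)}\sum_y\E g_y, \]
where $C_K$ depends only on $K$.
\end{prop}

We postpone its proof and finish that of the theorem. By Lemmas~\ref{l:visits} and~\ref{l:one}, for suitable constants $C_0$ and $K$ the functions
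\[ g_y=\frac{C_0}{m^d}\sum_{z\in B}q_y(z,x+z) \]
are $K$-regular and satisfy $|D_yF|\le g_y\le K$. By (\ref{eq:global}) and (\ref{eq:lip}), $\sum_yg_y\le Cn$. Translation invariance, (\ref{eq:local}) with $Q=y-B$, and (\ref{eq:lip}) give
\[ \E g_y=\frac{C_0}{m^d}\,\E\sum_{z\in B}q_{y-z}(0,x)\le Cm^{1-d}\le n^{-1/8}, \]
since $d\ge2$ and $n$ is large. Proposition~\ref{p:var} yields $\Var F\le Cn/\log n$, and Theorem~\ref{thm:var} follows from (\ref{eq:avg}). \qed

\medskip
It remains to prove the proposition. Consider functions of the variables $V(y)$, $y\in\Lambda$, where $\Lambda$ is finite, and set
\[ \theta=\frac3{8\sqrt K},\qquad T=\prod_{y\in\Lambda}(\E_y+\theta D_y). \]
Equivalently, $Th(V)=\E[h(W)\mid V]$, where $W$ is obtained from $V$ by keeping each entry with probability $\theta$ and resampling it otherwise, independently of the other entries. In particular, $T$ preserves positivity. We write $\|g\|_{3/2}=(\E g^{3/2})^{2/3}$.

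\begin{lemma}\label{l:hyper}
If $g$ and $h$ are $K$-regular, then $\E[g\,Th]\le\|g\|_{3/2}\|h\|_{3/2}$.
\end{lemma}

The induction below is the standard one for two-function hypercontractivity \cite{OD}. Functions with bounded ratios at neighbouring points have been used in a similar spirit for logarithmic Sobolev inequalities; see Salez, Tikhomirov, and Youssef \cite{STY}.

\begin{proof}
Suppose first that there is one variable, and normalise so that $\E g=\E h=1$. Then $0<g\le K$. On $(0,K]$ the second derivative of $s^{3/2}$ is at least $2\theta$, so $g^{3/2}\ge1+\frac32(g-1)+\theta(g-1)^2$. Hence
\[ 1+\theta\Var g\le\E g^{3/2}\le(\E g^{3/2})^{4/3}=\|g\|_{3/2}^2, \]
and likewise for $h$. By the Cauchy--Schwarz inequality,
\[ \E[g\,Th]=1+\theta\Cov(g,h)\le\sqrt{(1+\theta\Var g)(1+\theta\Var h)}\le\|g\|_{3/2}\|h\|_{3/2}. \]

In general, $\E[g\,Th]=\E[g(V)h(W)]$, and the pairs $(V(y),W(y))$ are independent. Integrate over one pair. The one-variable case bounds the result by the same expression with $(\E_yg^{3/2})^{2/3}$ and $(\E_yh^{3/2})^{2/3}$ in place of $g$ and $h$. These are $K$-regular functions of the remaining variables, with the same norms as $g$ and $h$, so the lemma follows by induction.
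\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:var}]
Integrating $f$ and the $g_y$ over the variables outside a finite set $\Lambda$ preserves the hypotheses. By martingale convergence, it suffices to treat functions of the variables in $\Lambda$.

We separate low and high degrees, as in Kahn, Kalai, and Linial \cite{KKL}. The $D_y$ are commuting orthogonal projections, so $f$ is the orthogonal sum of the functions $f_S=\prod_{y\in S}D_y\prod_{y\in\Lambda\setminus S}\E_y\,f$, $S\subset\Lambda$. We have $f_\varnothing=\E f$, $D_yf=\sum_{S\ni y}f_S$, and $Tf_S=\theta^{|S|}f_S$. For any real $k>0$, one of the numbers $|S|/k$ and $|S|\theta^{|S|-k}$ is at least $1$ when $S\neq\varnothing$. Therefore
\begin{align*}
\Var f&\le\sum_S\Big(\frac{|S|}k+|S|\theta^{|S|-k}\Big)\E f_S^2\\
&=\sum_{y\in\Lambda}\Big(\frac1k\,\E(D_yf)^2+\theta^{-k}\,\E[D_yf\cdot TD_yf]\Big).
\end{align*}
Here $\E(D_yf)^2\le K\,\E g_y$. By the positivity of $T$ and Lemma~\ref{l:hyper},
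\[ \E[D_yf\cdot TD_yf]\le\E[g_y\,Tg_y]\le(\E g_y^{3/2})^{4/3}\le K^{2/3}\delta^{1/3}\,\E g_y. \]
Choosing $k$ so that $\theta^k=\delta^{1/6}$, we arrive at
\[ \Var f\le\left(\frac{6K\log(1/\theta)}{\log(1/\delta)}+K^{2/3}\delta^{1/6}\right)\sum_y\E g_y. \]
Since $\delta^{1/6}\le6/\log(1/\delta)$, this is the required bound.
\end{proof}

\section{A remark}\label{s:rem}

The constant in Theorem~\ref{thm:var} cannot be independent of $d$, even for a two-point distribution. To see this, fix $n\ge1$ and let $x=ne_1$. A path from $0$ to $x$ with $\ell>n$ steps consists of $n$ steps equal to $e_1$ and $\ell-n$ steps that sum to zero. There are at most $\binom\ell n(2d)^{\ell-n-1}$ such paths, so their total weight, summed over $\ell>n$, is at most $(2d\epsilon)^{-n-1}$. As $d\to\infty$, the straight path therefore carries a fraction $1-o(1)$ of $G(0,x)$, uniformly in $V$. In the same way, $G(u,u)=(1+o(1))/(1+V(u))$. It follows that
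\[ \lim_{d\to\infty}\Var\rho(ne_1)=\Big(n-\frac12\Big)\Var\log(1+V(0)), \]
which grows linearly in $n$ unless the potential is deterministic.

\end{document}
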